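\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\ra{\rightarrow}

\begin{document}

\title{\bf A Direct Proof of Consistency for Two-sample Cross-validation Bayes Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merchant, Hart and Choi test equality of two densities with a Bayes factor whose models are kernel estimates built from training data. We give a short, self-contained proof that this Bayes factor is consistent, and obtain the leading term of its logarithm under each hypothesis. The proof uses neither a Laplace approximation nor the asymptotic theory of cross-validation bandwidths. We also show that consistency under the alternative needs a proviso. It can fail when the two validation sets are very unequal in size and the densities satisfy a particular convolution identity, and only then.
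\end{abstract}

\section{Introduction}

A Bayes factor is meant to be read as evidence for either hypothesis, and so it should tend to $0$ when the null is true and to $\infty$ when it is false. \citet{HC} introduced {\it cross-validation} Bayes factors (CVBFs), in which kernel estimates computed from part of the data serve as a model for the rest. \citet{MHC}, henceforth MHC, applied this idea to the two-sample problem as a competitor to the P\'olya tree test of \citet{Holmes}. Their main theoretical result is that the CVBF is consistent, its logarithm diverging like a power of the sample size under the null and linearly under the alternative.

The argument of MHC, which is the only one we know of, rests on the analysis of Kullback-Leibler loss and leave-one-out cross-validation in \citet{Hall}. It assumes that Laplace approximations are accurate. It then asserts that Hall's proof of bandwidth optimality carries over to data splitting, and appeals to his conditions for an expansion of the random loss and for the negligibility of the validation noise. \citet{LDK} do treat data splitting, but for densities bounded away from $0$.

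The purpose of this paper is to prove the result without those steps. Three observations make this possible. First, monotonicity of the kernel forces a marginal likelihood to be within a polynomial factor of the maximized likelihood. Second, only the {\it value} of the maximum matters, so we need not show that the maximizer is close to an optimal bandwidth. Third, it is enough to bound the random loss from below, since the matching upper bound then follows from its mean. For a lower bound we may replace the loss by a Lipschitz minorant, to which a standard concentration inequality applies. What remains is the calculation of one expectation.

Several ingredients are borrowed. The case $\eps=0$ of expansion (\ref{risk}) below, and the bias-variance split behind it, are in substance due to \citet{Hall}; we prove them here. Mixing an estimate with the true density to tame the logarithm is a device of \citet{BM} and \citet{vdG}. Fractional moments of likelihood ratios are used in a similar way by \citet{WS} and \citet{Zhang}. The concentration inequality is from \citet{BLM}.

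Section \ref{method} defines the Bayes factor and Section \ref{marg} bounds the marginal likelihoods. Section \ref{cons} states and proves the theorem, and Section \ref{disc} is a brief discussion. The counterexample for unbalanced samples is in the Appendix.

\section{Methodology}\label{method}

Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent random samples from densities $f$ and $g$. The first $r$ of the $X$s and the first $s$ of the $Y$s are training data. The remaining $M=m-r$ and $N=n-s$ observations are validation data. As in MHC, the kernel and the bandwidth prior are
$$
K(u)\propto\exp\left[-\tfrac12\log^2(1+|u|)\right],\qquad
\pi(h|\gamma)=\frac{2\gamma}{\sqrt\pi\,h^2}\,e^{-\gamma^2/h^2},\quad h>0.
$$
The density $K$ is symmetric, decreases in $|u|$ and has moments of all orders. We write $K_h(u)=K(u/h)/h$ and $f_h=f*K_h$.

Given training data $Z_1,\ldots,Z_k$ and validation data $V_1,\ldots,V_\ell$, define
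$$
p_h(x)=\frac1k\sum_{j=1}^kK_h(x-Z_j),\quad
L(h)=\prod_{i=1}^\ell p_h(V_i),\quad
I=\int_0^\infty\pi(h|\hat h)L(h)\,dh,
$$
where $\hat h$ maximizes $L$. A maximizer exists almost surely, since $L$ is continuous and vanishes at $0$ and $\infty$. Applying this construction to the $X$s, the $Y$s and the pooled data gives marginals $I_X$, $I_Y$ and $I_0$, and $CVBF=I_XI_Y/I_0$.

Let $f_{(i)}$ be the density of $V_i$ and let $L^*=\prod_if_{(i)}(V_i)$ be the true likelihood. Since $L_0^*=L_X^*L_Y^*$,
\begin{equation}\label{three}
\log CVBF=\log(L_0^*/I_0)-\log(L_X^*/I_X)-\log(L_Y^*/I_Y).
\end{equation}
So it suffices to study a single quantity, $\log(L^*/I)$.

\section{Bounding the marginal likelihood}\label{marg}

Because $K$ decreases in $|u|$, the product $hp_h(x)$ increases with $h$. Therefore
\begin{equation}\label{mono}
L(h)\ge(\hat h/h)^\ell L(\hat h)\quad\hbox{for } h\ge\hat h.
\end{equation}
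Integrating against the prior with $u=\hat h/h$ gives
\begin{equation}\label{sandwich}
L(\hat h)\ge I\ge L(\hat h)\,\frac{2}{\sqrt\pi}\int_0^1u^\ell e^{-u^2}du\ge\frac{L(\hat h)}{3(\ell+1)}.
\end{equation}
This inequality takes the place of the Laplace approximation.

\section{Bayes consistency}\label{cons}

Assumptions A2--A4 below are those of MHC, and A5 collects their conditions on sample sizes. Their A1, on the Laplace approximation, is not needed.
\begin{itemize}
\item[A2.] On bounded sets, $f$ is bounded away from $0$ and $\infty$. As $x\ra\infty$, $f(x)\sim c_1x^{-a_1}$ and $f(-x)\sim c_2x^{-a_2}$, with $c_1,c_2>0$ and $a_1,a_2>1$. The same holds for $g$, with its own constants.
\item[A3.] The derivative $f''$ exists, is bounded and is almost everywhere continuous, with $f''(x)=O(x^{-a_1-2})$ and $f''(-x)=O(x^{-a_2-2})$ as $x\ra\infty$. The same holds for $g$.
\item[A4.] The kernel is the $K$ of Section \ref{method}.
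\item[A5.] $r,s\ra\infty$, $r/(r+s)\ra q\in(0,1)$, $M\ge r$ and $N\ge s$.
\end{itemize}
Let $KL(f,p)=\int f\log(f/p)$, and define
$$
\tau=\min(a_1,a_2),\qquad b=1-1/\tau,\qquad a=4b/(4+b),
$$
so that $0<a<4/5$. Put $\mu=qf+(1-q)g$, $\mu_h=\mu*K_h$ and $\mu_0=\mu$.

\begin{theorem}
Assume A2--A5.

(i) If $f\equiv g$, there is a constant $C_f>0$ such that
$$
\log CVBF=-(C_f+o_p(1))\left\{\frac{M}{r^a}(1-q^a)+\frac{N}{s^a}\left(1-(1-q)^a\right)\right\}.
$$
In particular, $CVBF\ra0$ in probability.

(ii) If $f\not\equiv g$ and $M/(M+N)\ra w\in[0,1]$, then in probability
$$
\frac{\log CVBF}{M+N}\ra J(w)=\min_{h\ge0}\left\{wKL(f,\mu_h)+(1-w)KL(g,\mu_h)\right\}.
$$
The limit is positive if $0<w<1$, and for every $w$ if neither $f$ nor $g$ is of the form $\mu_h$. Hence $CVBF\ra\infty$ in probability if $M/N$ stays away from $0$ and $\infty$, or if neither $f$ nor $g$ is of that form.
\end{theorem}

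Throughout the proof $h\le\bar h$ for a fixed $\bar h$, unless stated otherwise. The letters $c$ and $C$ denote positive constants that do not depend on $k$, $\ell$, $h$ or $x$. From A2 and A3,
\begin{equation}\label{slow}
f(x+y)\le Cf(x)(1+|y|)^C,\qquad |f''|\le Cf.
\end{equation}
(For the first bound, use $1+|x|\le(1+|x+y|)(1+|y|)$ if $x$ and $x+y$ have the same sign, and $|x|\le|y|$ if not.) With Taylor's formula and dominated convergence, these give
\begin{equation}\label{bias}
cf\le f_h\le Cf,\qquad |f_h-f|\le Ch^2f,\qquad
\lim_{h\ra0}\frac{f_h-f}{h^2}=\frac{\sigma^2f''}{2},
\end{equation}
where $\sigma^2$ is the variance of $K$. The same is true of $g$.

Now let $\phi(t)=t-1-\log t$, and for $0\le\eps<1$ define
$$
\phi_\eps(t)=\phi\Big(\frac{t+\eps}{1+\eps}\Big),\qquad
KL_\eps(f,p)=\int f\phi_\eps(p/f)=KL\Big(f,\frac{p+\eps f}{1+\eps}\Big).
$$
We have $\phi_\eps(1)=\phi_\eps'(1)=0$ and $\phi_\eps''(t)=(t+\eps)^{-2}$. So $KL_\eps$ is convex in $p$ and increases to $KL$ as $\eps\downarrow0$. For $\eps>0$ and $\kappa=(1-\eps)\eps^\eps$,
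\begin{equation}\label{phi}
|\phi_\eps'|\le1/\eps,\qquad (1+t)\phi_\eps'(t)^2\le C\phi_\eps(t),\qquad
t^\eps\le1+\eps(t-1)-\eps\kappa\phi_\eps(t).
\end{equation}
The first bound makes $KL_\eps(f,\cdot)$ Lipschitz in $L_1$ with constant $1/\eps$. The second holds because the ratio of its two sides has finite limits at $0$, $1$ and $\infty$. In the third, the two sides agree to first order at $t=1$, and we compare second derivatives using $t^{\eps-2}\ge\eps^\eps(t+\eps)^{-2}$.

\subsection{From risk to marginal likelihood}

We use one concentration inequality \citep{BLM}; its short derivation is recalled in the Appendix. Let $W\ge0$ be a bounded function of independent variables $Z_1,\ldots,Z_k$. Let $W^{(j)}$ be its value when $Z_j$ is replaced by an independent copy $Z_j'$, and let $E'$ average over the copies. If $|W-W^{(j)}|\le1$ for all $j$, and $\sum_jE'(W-W^{(j)})_+^2\le\nu W$ for some $\nu\ge1$, then
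\begin{equation}\label{conc}
P\{W<(1-\eps)EW\}\le\exp\{-\eps^2EW/(8\nu)\},\qquad0<\eps<1.
\end{equation}

Consider the construction of Section \ref{method} with $\ell\ge k\ra\infty$ and independent observations, each having density $f$ or $g$. In the {\it pure} case all have density $f$, and we put $\rho=k^{-a}$. In the {\it mixed} case we put $\rho=1$. Define
$$
D(h)=\frac1\ell\log\frac{L^*}{L(h)},\quad
Q_\eps(h)=\frac1\ell\sum_{i=1}^\ell KL_\eps(f_{(i)},p_h),\quad
R_\eps(h)=EQ_\eps(h),
$$
and note that $ED(h)=R_0(h)$.

\begin{lemma}\label{transfer}
Suppose there is a finite $c_*\ge0$ such that, for every $\bar h$,
\begin{equation}\label{star}
\limsup_{k\ra\infty}\,\inf_{h>0}\frac{R_0(h)}{\rho}\ \le\ c_*\ \le\
\lim_{\eps\downarrow0}\,\liminf_{k\ra\infty}\,\inf_{0<h\le\bar h}\frac{R_\eps(h)}{\rho}.
\end{equation}
Then $\log(L^*/I)=(c_*+o_p(1))\,\ell\rho$.
\end{lemma}

\begin{proof}
By (\ref{sandwich}), it suffices to show that $D(\hat h)/\rho\ra c_*$ in probability.

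{\it A crude range for $\hat h$.} By Jensen's inequality, $\ell^{-1}\log L(1)$ is at least the average of the $k\ell$ terms $\log K(V_i-Z_j)$. This average has bounded mean and variance $O(1/k)$, so $L(\hat h)^{1/\ell}\ge c$ with probability tending to 1. On the other hand $L(h)^{1/\ell}\le K(0)/h$, and $K(u)\le C/u^2$ gives
$$
L(h)^{1/(3\ell)}\le\frac1\ell\sum_ip_h(V_i)^{1/3}
\le\frac{Ch^{1/3}}{\ell}\sum_{i,j}|V_i-Z_j|^{-2/3}=h^{1/3}O_p(k).
$$
So, for some constant $\bar h$, we have $k^{-4}\le\hat h\le\bar h$ with probability tending to 1. The points $\bar he^{-j/k}$, $j=0,1,\ldots$, that lie in this range form a grid of size $O(k\log k)$. By (\ref{mono}), some grid point $h$ satisfies $D(\hat h)\ge D(h)-1/k$.

{\it Lower bound.} Fix $\eps\in(0,1)$, take a grid point $h$, and write $Q=Q_\eps(h)$. The last inequality in (\ref{phi}) gives
$$
E\big[e^{-\eps\ell D(h)}\,\big|\,Z_1,\ldots,Z_k\big]
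=\prod_i\int f_{(i)}\,(p_h/f_{(i)})^\eps\le e^{-\eps\kappa\ell Q}.
$$
By Markov's inequality, $D(h)\ge\kappa Q-\eps\rho$ except with probability $e^{-\eps^2\ell\rho}$.

Next we apply (\ref{conc}) to $W=\eps k(Q+\rho)/2$. Replacing $Z_j$ moves $p_h$ by at most $2/k$ in $L_1$, so $|W-W^{(j)}|\le1$. In the mixed case the other condition is trivial, because $k\le2W/\eps$. In the pure case convexity gives
$$
Q-Q^{(j)}\le\frac1k\int\phi_\eps'(p_h/f)\,\{K_h(x-Z_j)-K_h(x-Z_j')\}\,dx,
$$
and then the Cauchy-Schwarz inequality, (\ref{bias}) and (\ref{phi}) give
$$
\sum_jE'(Q-Q^{(j)})_+^2\le\frac2k\int\phi_\eps'(p_h/f)^2(p_h+f_h)\le\frac{CQ}{k}.
$$
So (\ref{conc}) applies in both cases, and $Q\ge(1-\eps)R_\eps(h)-\eps\rho$ except with probability $e^{-ck\rho}$. Since $k\rho\ge k^{1/5}$, we may sum the exceptional probabilities over the grid. With probability tending to 1, then,
$$
D(\hat h)\ge\kappa(1-\eps)\inf_{0<h\le\bar h}R_\eps(h)-3\eps\rho.
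$$
As $\eps\downarrow0$ we have $\kappa\ra1$, and hence $D(\hat h)/\rho\ge c_*-o_p(1)$.

{\it Upper bound.} Choose nonrandom $h_k>0$ with $\limsup R_0(h_k)/\rho\le c_*$, and put $\xi=D(h_k)/\rho-c_*$. Since $D(h_k)\ge D(\hat h)$, the negative part $\xi_-$ tends to 0 in probability. It is also uniformly integrable, because $Ee^{-\ell D(h_k)}=1$ implies $P(\xi_->c_*+t)\le e^{-\ell\rho t}\le e^{-t}$. Thus $E\xi_-\ra0$. Together with $\limsup E\xi\le0$ this gives $E|\xi|\ra0$, and so $D(\hat h)/\rho\le c_*+o_p(1)$.
\end{proof}

\subsection{The null hypothesis}

\begin{lemma}\label{risklem}
In the pure case, for each $\eps\in[0,1)$, as $h\ra0$ and $kh\ra\infty$,
\begin{equation}\label{risk}
R_\eps(h)\sim A_\eps(kh)^{-b}+B_\eps h^4.
\end{equation}
The constants are positive and finite, and they tend to $A_0$ and $B_0$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
At a point $x$, put $\lambda=khf(x)$, $U=(p_h+\eps f)/(f_h+\eps f)$ and $v(x)=-E\log U$. Since $EU=1$, we have $v=E\phi(U)\ge0$, and
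\begin{equation}\label{split}
R_\eps(h)=KL_\eps(f,f_h)+\int fv.
\end{equation}
By (\ref{bias}) and dominated convergence, the first term is asymptotic to $B_\eps h^4$, where $B_\eps=\sigma^4\int(f'')^2/f\,\big/\,\{8(1+\eps)^2\}$. We treat the second term by dominated convergence as well.

{\it Domination.} We have $P(|x-Z_1|\le u)\ge c\min\{uf(x),1\}$. Indeed, if $u\le1+|x|$, then $f\ge cf(x)$ on the interval of length $u$ running from $x$ in the direction of the origin, and otherwise $[x-u,x+u]\supset[-1,1]$. Also $f(x)|x-Z_1|\le C(1+|Z_1|)$. These two facts show that, for some $\eta>0$ and all $x$ and $t>0$,
$$
P\{f(x)|x-Z_1|>t\}\le\min\{1-c\min(t,1),\ Ct^{1-\tau}\}\le(1+t)^{-\eta}.
$$
Hence $\zeta=kf(x)\min_j|x-Z_j|$ satisfies
$$
P(\zeta>t)\le(1+t/k)^{-\eta k}\le(1+t)^{-\eta},
$$
and all moments of $\log(1+\zeta)$ are bounded. Keeping only the nearest observation gives $U\ge cK(\zeta/\lambda)/\lambda$. We also have $\log(1+\zeta/\lambda)\le\log(1+\zeta)+|\log\lambda|$, and $\log^2U\le U$ when $U\ge1$. It follows that
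\begin{equation}\label{logU}
(E\log^2U)^{1/2}\le C(1+\log^2\lambda).
\end{equation}

The variable $S=khp_h(x)$ is a sum of independent terms in $[0,K(0)]$, with mean between $c\lambda$ and $C\lambda$. So ${\rm Var}\,U\le C/\lambda$, and by Chernoff's bound $P(U<1/2)\le e^{-c\lambda}$. Now $\phi(u)\le2(u-1)^2$ for $u\ge1/2$, and $\phi(u)\le|\log u|$ for $u<1/2$. By (\ref{logU}) and the Cauchy-Schwarz inequality, $v\le C/\lambda$ when $\lambda\ge1$. For $\lambda<1$ we use (\ref{logU}) alone. Fixing $\theta\in(1/\tau,1)$, we obtain $\lambda v\le C\min(1,\lambda^\theta)$ in all cases.

Substitute $x=Ty$, where $T=(kh)^{1/\tau}$. Then $\lambda=T^\tau f(Ty)\le C|y|^{-\tau}$, and
\begin{equation}\label{dom}
(kh)^b\int fv=\int\lambda\,v(Ty)\,dy,\qquad
\lambda\,v(Ty)\le C\min(1,|y|^{-\tau\theta}).
\end{equation}
The bound is integrable, and holds for all $k$ and all $h\le\bar h$.

{\it Pointwise limit.} Fix $y\ne0$. By A2, $\lambda$ tends to a limit $\Lambda=\Lambda(y)$, equal to $c_i|y|^{-\tau}$ in a tail with $a_i=\tau$ and to $0$ in a lighter tail. If $\Lambda=0$, then $\lambda v\ra0$. If $\Lambda>0$, then by A2 and (\ref{slow}), for $t>0$,
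\begin{align*}
Ee^{-tS}&=\left[1-\frac\lambda k\int(1-e^{-tK(u)})\frac{f(x-hu)}{f(x)}\,du\right]^k\\
&\ra\exp\left[-\Lambda\int(1-e^{-tK(u)})\,du\right].
\end{align*}
The limit is the Laplace transform of $S_\Lambda$, the sum of $K$ over the points of a Poisson process of rate $\Lambda$. This variable is positive and nondegenerate, with mean $\Lambda$. So $U$ converges in law to $(S_\Lambda/\Lambda+\eps)/(1+\eps)$, and by the uniform integrability in (\ref{logU}), $v(Ty)\ra E\phi_\eps(S_\Lambda/\Lambda)$. The integral in (\ref{dom}) therefore converges to
$$
A_\eps=\int_{\{\Lambda>0\}}\Lambda\,E\phi_\eps(S_\Lambda/\Lambda)\,dy\in(0,\infty).
$$
Monotone convergence gives $A_\eps\ra A_0$.
\end{proof}

We now verify (\ref{star}). Taking $h=tk^{-a/4}$ turns the right side of (\ref{risk}) into $(A_\eps t^{-b}+B_\eps t^4)k^{-a}$. Define
$$
C_f=\min_{t>0}\,(A_0t^{-b}+B_0t^4).
$$
The first inequality in (\ref{star}) then holds with $c_*=C_f$. The second also follows from Lemma \ref{risklem}, once we know that any sequence $h\le\bar h$ with $R_\eps(h)=O(k^{-a})$ has $h\ra0$ and $kh\ra\infty$.

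If $h$ had a limit point $h_0>0$, then (\ref{split}) and Fatou's lemma would give $f*K_{h_0}=f$. This is impossible, since the characteristic function of $K$ has modulus less than 1 away from the origin. Next, $R_\eps(h)$ is nonincreasing in $k$ by convexity, because a kernel estimate is the average of its leave-one-out versions. If $kh\le\log k$ along a subsequence, we could raise $k$ to $\lceil(\log k)/h\rceil$ and conclude from (\ref{risk}) that $R_\eps(h)\ge c(\log k)^{-b}$, a contradiction.

Lemma \ref{transfer} thus shows that in the pure case
\begin{equation}\label{pure}
\log(L^*/I)=(C_f+o_p(1))\,\ell k^{-a}.
\end{equation}
When $f\equiv g$, all three terms in (\ref{three}) are pure, and so
$$
\log CVBF=C_f\left\{\frac{M+N}{(r+s)^a}-\frac M{r^a}-\frac N{s^a}\right\}
+o_p\left(\frac M{r^a}+\frac N{s^a}\right).
$$
Part (i) now follows from A5.

\subsection{The alternative hypothesis}\label{alt}

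By (\ref{pure}), applied to $f$ and to $g$, the last two terms in (\ref{three}) are $o_p(M+N)$. It remains to verify (\ref{star}) for the pooled data, with $\rho=1$ and $c_*=J(w)$. Put
$$
G_\eps(h)=wKL_\eps(f,\mu_h)+(1-w)KL_\eps(g,\mu_h),\qquad h\ge0.
$$
For $\eps>0$ this is continuous in $h$, since $h\mapsto\mu_h$ is continuous in $L_1$. Its increasing limit $G_0$ is therefore lower semicontinuous. Also, $G_0$ is continuous at $0$ by (\ref{bias}), and tends to $\infty$ with $h$ because $\mu_h\le K(0)/h$. So the minimum $J(w)$ is attained, and equals $\inf_{h>0}G_0(h)$.

Fix any $h>0$, and let $V$ be a validation observation. By the law of large numbers, $\log p_h(V)\ra\log\mu_h(V)$ in probability. Moreover $\log p_h(V)$ is bounded in $L_2$, since it lies between $k^{-1}\sum_j\log K_h(V-Z_j)$ and $\log(K(0)/h)$. Hence $R_0(h)\ra G_0(h)$, which gives the first inequality in (\ref{star}).

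For the second, note that $\int|Ep_h-\mu_h|\le2|r/(r+s)-q|$. For $\eps>0$, $KL_\eps$ is convex, bounded and Lipschitz in its second argument, so Jensen's inequality gives $R_\eps(h)\ge G_\eps(h)-o(1)$ uniformly in $h$. By monotonicity and compactness, $\min_{[0,\bar h]}G_\eps$ increases to $\min_{[0,\bar h]}G_0\ge J(w)$ as $\eps\downarrow0$. This proves the limit in (ii).

Finally, $J(w)=0$ requires $wKL(f,\mu_h)=(1-w)KL(g,\mu_h)=0$ for some $h$. This forces $f$ or $g$ to equal $\mu_h$, and forces $f\equiv g$ if $0<w<1$. The last assertion of (ii) follows by passing to subsequences along which $M/(M+N)$ converges. The theorem is proved.

\medskip
Three remarks relate the theorem to the statements of MHC.
\begin{itemize}
\item[R1.] Part (i) is their expression (9), with the exponent and the constant identified.
\item[R2.] Suppose $m/n$, $r/m$ and $s/n$ converge, the first to a positive limit. Then $0<w<1$, and (ii) gives their conclusion $\log CVBF\sim Am+Bn$ with $A,B>0$. If the two samples are split in the same proportion, then $w=q$ and $G_0(h)=G_0(0)+KL(\mu,\mu_h)$. The minimum is then at $h=0$, and we recover their leading term $M\,KL(f,\mu)+N\,KL(g,\mu)$.
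\item[R3.] MHC state no condition on $M/N$, and treat the pooled estimate as converging to $\mu$. When $w\ne q$, however, the likelihood may prefer a bandwidth that does not tend to $0$. The Appendix shows that this can destroy consistency, so the proviso in (ii) cannot be dropped.
\end{itemize}

\section{Discussion}\label{disc}

Both hypotheses have been handled by one lemma, which reduces a marginal likelihood to a minimum of expected losses. The prior entered only through (\ref{sandwich}), and nothing was learned or needed about the selected bandwidth beyond the range $k^{-4}\le\hat h\le\bar h$. We have not considered the compactly supported densities that MHC mention in passing. In practice, R3 is a reason to split the two samples in the same proportion.

\section*{Appendix}

{\it Derivation of (\ref{conc}).} Let $\Delta_j=(W-W^{(j)})_+$, $0<t\le1$, and ${\rm Ent}(Y)=EY\log Y-EY\log EY$. The symmetrized logarithmic Sobolev inequality used by \citet{BLM} gives the first step in
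\begin{align*}
{\rm Ent}(e^{-tW})&\le\sum_jE\left[e^{-tW}t\Delta_j(e^{t\Delta_j}-1)\right]\\
&\le2\nu t^2E[We^{-tW}]\le2\nu t^2\,EW\,Ee^{-tW}.
\end{align*}
The last step holds because $W$ and $e^{-tW}$ are negatively correlated. Thus $t^{-1}\log Ee^{-tW}$ has derivative at most $2\nu EW$, and $\log Ee^{-t(W-EW)}\le2\nu t^2EW$. Markov's inequality with $t=\eps/(4\nu)$ gives (\ref{conc}).

\medskip\noindent
{\it Inconsistency with unbalanced samples.} This example is not used in the proof of the theorem. Let $g$ be the Cauchy density, and let
$$
f=g*\sum_{j\ge1}2^{-j}K^{*j},
$$
where $K^{*j}$ is the $j$-fold convolution of $K$. The sum is a density with moments of all orders. By (\ref{slow}) and dominated convergence, $f$ satisfies A2 and A3, and $f/g\ra1$ in both tails. Characteristic functions show that $f\not\equiv g$, while by construction $(f_1+g_1)/2=f$. Here $b=1/2$ and $a=4/9$.

Take $r=s$, $N=2r$ and $M=r^2$, so that A5 holds. Let $p^X$ and $p^Y$ be the separate estimates at bandwidth 1, and let $p$ be their average. Then $p/f$ is a convex combination of $p^X/f_1$ and $p^Y/g_1$, whence
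$$
\phi(p/f)\le\phi(p^X/f_1)+\phi(p^Y/g_1).
$$
Since $f\le Cg$, the bound (\ref{dom}) yields $E\,KL(f,p)=O(r^{-1/2})$. Also $E\,KL(g,p)=O(1)$, as in Section \ref{alt}. So $\log(L_0^*/L_0(1))$ has mean $O(r^{3/2})$, and its negative part has mean at most 1 by Markov's inequality. From (\ref{three}), (\ref{sandwich}) and (\ref{pure}),
$$
\log CVBF\le O_p(r^{3/2})-(C_f+o_p(1))\,r^{14/9}.
$$
Thus $CVBF\ra0$ in probability although the densities differ.

\end{document}
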